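\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[ruled,section]{algorithm}
\usepackage{algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sO}{O^{\sim}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rem}{\operatorname{rem}}
\newcommand{\rd}{\operatorname{rd}}

\begin{document}
\title{A subquadratic algorithm for the integer Toeplitz determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a Monte Carlo algorithm for the exact determinant of an $n\times n$
integer Toeplitz or Hankel matrix $A$. With the current bounds on fast matrix
multiplication it uses $O\big(n^{9/5+\delta}\log^{1+\delta}(n\|A\|)\big)$
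{\em bit operations} for any fixed $\delta>0$, where $\|A\|$ bounds the entries.
Chinese remaindering and $p$-adic system solving are both quadratic in $n$.
Our bound holds in the worst case, with no genericity assumption. The algorithm
also returns the Smith form when $A$ is nonsingular, and it extends to matrices
given by an integer displacement generator of bounded length. The largest
invariant factors are recovered by lattice reduction from $n^{1/5}$ liftings,
each far too short to determine the solution of a linear system. All the others
come from a fast elimination modulo powers of a single small integer.
\end{abstract}

\section{Introduction}
The determinant of an $n\times n$ Toeplitz or Hankel matrix $A$ is cheap over a
field, where $\sO(n)$ arithmetic operations suffice \cite{BGY80,Morf80,BA80}.
Here $\sO$ hides logarithmic factors. Over the integers, put
$\tau=\lceil\log(n\|A\|)\rceil$. The matrix is described by $O(n\tau)$ bits and,
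by Hadamard's bound, so is its determinant. Yet the two standard ways of passing
from finite fields to the integers both cost $\sO(n^2\tau)$ bit operations.

The first way is Chinese remaindering. Every prime costs $\sO(n)$ operations,
and about $n\tau$ bits of moduli are needed. Early termination helps only when
the determinant happens to be small.

The second way is $p$-adic lifting \cite{Dixon82}; see \cite{PMR10} for
structured matrices. Let $s_1\mid s_2\mid\dots\mid s_n$ be the invariant factors
of a nonsingular $A$, so that $|\det A|=s_1\cdots s_n$. The denominator of the
solution of a random system is close to $s_n$. Abbott, Bronstein and Mulders
\cite{ABM99} used this to shorten the remaindering, and Eberly, Giesbrecht and
Villard \cite{EGV00} reached the other factors by further solvings. For a
Toeplitz matrix, however, a single solution vector typically has about
$n^2\tau$ bits. An algorithm which writes one down cannot be subquadratic.

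Dumas and Urba\'nska \cite{DU} showed that $O(k)$ solvings approximate the
product of the last $k$ invariant factors, and that a very small $k$ is expected
to suffice for a random dense matrix. Their paper also makes two suggestions. A
sparse matrix may have linearly many nontrivial invariant factors, so they
propose to spend solvings on the big ones only. With parallelism in mind, they
also mention running several liftings with fewer iterations each. These two
suggestions are our starting point.

The quadratic barrier has been broken for the analogous problems with polynomial
entries. Villard \cite{Villard18} did so for the resultant of generic bivariate
polynomials; see also \cite{PSV24}. The work closest to ours is that of Karpman,
Pernet, Signargout and Villard \cite{KPSV21}. For bounded displacement rank they
compute the minimal polynomial of a Toeplitz-like matrix in $O(n^{1.86})$ field
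operations, and the characteristic polynomial of a generic one in $O(n^{1.58})$.
Three things keep these methods from giving the integer determinant. Carries
destroy the displacement structure of a truncated inverse. The degree arguments
which bound a matrix denominator do not bound the size of integers. Finally, a
block projection sees only a few invariant factors. To our knowledge no bound
$O(n^{2-c})$ with $c>0$ was known for integer Toeplitz determinants, even with
entries in $\{0,1\}$.

In this paper we remove these three obstacles. In section \ref{sec:last} we
prove that a random $k\times k$ projection of the inverse of any nonsingular
integer matrix is determined by $O(n\tau/k)$ bits of each of its entries, for
$k$ about $n^{1/5}$. For a Toeplitz-like matrix we obtain these bits in
subquadratic time, and deduce from them the last $\lfloor k/4\rfloor$ invariant
factors. The smallest of these has $O(n\tau/k)$ bits. In section \ref{sec:rest}
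we compute all the remaining factors modulo powers of it, without factoring it.

In section \ref{sec:algorithm} we put the two parts together. For any fixed
$\delta>0$ the resulting Monte Carlo algorithm computes the determinant, and the
Smith form if $A$ is nonsingular, in
\[
O\big(n^{\eta+\delta}\tau^{1+\delta}\big)\ \text{bit operations},\qquad
\eta=\max\Big\{1+\frac{2\theta}{5},\ \frac{2+3\omega}{5}\Big\}.
\]
Here $\omega$ is an exponent for the product of two $m\times m$ matrices, and
$\theta$ is one for the product of an $m\times m$ by an $m\times\sqrt m$ matrix.
By the recent preprints \cite{OpenAI26,Uznanski26} every $\omega>9/4$ and every
$\theta>2$ is admissible, which gives the exponent $9/5+\delta$. The earlier
values $\omega=2.372$ and $\theta=2.043$ of \cite{ADVXXZ25} already give
$\eta<1.824$.

\section{Base Algorithms and Procedures}\label{sec:base}
We first fix the notation and recall how a structured matrix is inverted modulo
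a prime power. Then we state the algorithms that we use as black boxes, and list
the ideas that we take from earlier work.

\subsection{Toeplitz-like matrices}\label{sec:notation}
Logarithms are in base $2$, and $\|M\|$ is the maximum of the absolute values of
the entries of $M$. For a rational $a$ with denominator prime to $Q$, $\rem(a,Q)$
is its representative in $[0,Q)$. This notation extends entrywise to matrices.

The exponents $2\le\omega\le3$ and $\theta\ge2$ are such that the two products
above cost $\sO(m^\omega b)$ and $\sO(m^\theta b)$ bit operations for integer
matrices with $b$-bit entries. Bounds proved over $\mathbb C$ can be used.
Indeed, the exponents depend only on the characteristic \cite[Ch.~15]{BCS97},
and a recursive bilinear algorithm over $\Q$ adds only $O(\log m)$ bits to the
numbers.

Let $Z$ be the lower shift matrix. A {\em generator of length $\alpha$} of
$A\in\Z^{n\times n}$ is a pair $G,H\in\Z^{n\times\alpha}$ with
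\[
A-ZAZ^T=GH^T .
\]
Then $A=\sum_{i}Z^iGH^T(Z^T)^i$ is a sum of $\alpha$ products of two triangular
Toeplitz matrices, so $A$ and $A^T$ are applied to a vector by $O(\alpha)$
polynomial multiplications. A Toeplitz matrix has a generator of length $2$, read
from its first row and column. A Hankel matrix becomes Toeplitz when its rows are
reversed.

From now on $\alpha$ and $\delta>0$ are constants, $A\ne0$, and $\tau$ is the
least integer such that $n\|A\|$, $\|G\|$ and $\|H\|$ are at most $2^\tau$. Any
larger value may be used in its place. Thus $n\le2^\tau$ and
$|\det A|\le2^{n\tau}$. Until the proof of Theorem \ref{thm:main} we assume that
\begin{equation}\label{eq:standing}
n\ \text{exceeds a constant depending on $\alpha$ and $\delta$,}
\qquad \tau\le n^{6/\delta}.
\end{equation}
In particular $\sO$ hides only powers of $\log n$. The parameters are
\begin{equation}\label{eq:param}
k=\lceil n^{1/5}\rceil,\qquad \kappa=\lfloor k/4\rfloor,\qquad h=k^2,\qquad
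R=2^{3\tau},\qquad \mu=2^{40k^4\tau}.
\end{equation}
A {\em random block} is an $n\times k$ matrix with independent entries uniform in
$\{0,\dots,R-1\}$.

\subsection{The inverse modulo a prime power}
Let $Z_1=Z+e_1e_n^T$ be the cyclic shift. For matrices $E,F$ with $n$ rows and
the same number of columns, put
\[
\Phi(E,F)=\sum_{i=0}^{n-1}Z_1^{-1-i}\,EF^TZ^i .
\]
This map is bilinear. Identify vectors with polynomials of degree less than $n$,
and let $\bar f=x^{n-1}f(1/x)$. The number $f^TZ^iv$ is the coefficient of
$x^{n-1-i}$ in $\bar fv$, and $Z_1^{-1-i}$ is the multiplication by $x^{n-1-i}$
modulo $x^n-1$. So if $g_j$ and $f_j$ are the columns of $E$ and $F$,
\begin{equation}\label{eq:phi}
\Phi(E,F)\,v=\Big(\sum_j g_j\cdot\big(\bar f_jv\bmod x^n\big)\Big)\bmod(x^n-1).
\end{equation}

\begin{lemma}\label{lem:inverse}
Let $A$ be nonsingular. Put $G'=[G\mid -ZAe_n]$, $H'=[Z_1^TH\mid e_n]$,
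$E=A^{-1}G'$ and $F=A^{-T}H'$.
\begin{enumerate}[(i)]
\item $A^{-1}=\Phi(E,F)$.
\item Let $Q$ be a power of a prime $p\nmid\det A$. From $E,F$ modulo $p$ we
obtain $E,F$ modulo $Q$ in $\sO(n(\tau+\log Q))$ bit operations. After that,
$A^{-1}$ and $A^{-T}$ are applied to a vector modulo $Q$ in $\sO(n\log Q)$ bit
operations.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $Z^TZ_1=I-e_ne_n^T$, we have $AZ_1-ZA=G'H'^T$. Hence
$Z_1A^{-1}-A^{-1}Z=EF^T$, that is, $A^{-1}=Z_1^{-1}EF^T+Z_1^{-1}A^{-1}Z$.
Substituting this identity into itself gives (i), as $Z^n=0$.

By \eqref{eq:phi}, $\Phi(E,F)$ is a sum of $\alpha+1$ products of a circulant and
a triangular Toeplitz matrix, which gives the cost of applying it and its
transpose. If $B\equiv A^{-1}\pmod{p^j}$ then
$B(2I-AB)\equiv A^{-1}\pmod{p^{2j}}$. Applying this operator to $G'$ and its
transpose to $H'$ doubles the precision of $E$ and $F$. This proves (ii).
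\end{proof}

We will also apply $\Phi(E,F)$ when $E$ and $F$ have many columns. A block of $k$
vectors is then hardly more expensive than one vector. The proof is in the
appendix.

\begin{lemma}\label{lem:block}
Let $E,F\in\Z^{n\times h}$ have entries of $O(\tau)$ bits. After a precomputation
of $\sO(nh^{\omega-1}\tau)$ bit operations, each product $\Phi(E,F)V$, where
$V\in\Z^{n\times k}$ has entries of $O(\tau)$ bits, costs
$\sO(nh^{\theta-1}\tau)$ bit operations.
\end{lemma}

\subsection{Black boxes}
Besides quasi-linear integer multiplication, division, extended gcd and radix
conversion, we use the following published results.

\begin{theorem}\label{thm:boxes}
\begin{enumerate}[(i)]
\item\label{box:field} {\rm\cite{Morf80,BA80,Kaltofen94}, \cite[Ch.~5]{Pan01}.}
Consider a matrix given by a generator of bounded length over a finite field with
at least $n^3$ elements. A randomized algorithm with failure probability
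$O(1/n)$ computes its determinant in $\sO(n)$ field operations. If the
determinant is nonzero, systems with the matrix or its transpose are solved at
the same cost.
\item\label{box:lll} {\rm\cite{NSV11,CSV12}.} There is a constant $\gamma$ with
the following property. From a basis of a full rank lattice in $\Z^d$ with
$b$-bit entries, one computes in $O(d^{5+\delta}(b+\log d)^{1+\delta})$ bit
operations a basis $b_1,\dots,b_d$ with $\|b_i\|_2\le\gamma^d\lambda_i$ for all
$i$, where $\lambda_1\le\dots\le\lambda_d$ are the successive minima.
\item\label{box:smith} {\rm\cite{Storjohann96}.} The Smith form of a $d\times d$
integer matrix with $b$-bit entries is computed deterministically in
$\sO(d^4b)$ bit operations.
\end{enumerate}
\end{theorem}

We use Hoeffding's inequality in the following form. Suppose that each of $k$
successive events has probability at least $\pi$, whatever happened before. Then
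the probability that at most $(\pi-u)k$ of them occur is at most $e^{-2u^2k}$,
for $u\ge0$.

\subsection{Dumas-Urba\'nska, Karpman-Pernet-Signargout-Villard and Giesbrecht ideas}
Reading several invariant factors from one projection of $A^{-1}$ is the extended
bonus of \cite{DU}. Trading block size against precision goes back to Coppersmith
\cite{Coppersmith94}. Kaltofen and Villard \cite{KV04} combined it with baby
steps and giant steps, and \cite{KPSV21} performed the giant steps with matrices
of large displacement rank. Section \ref{sec:last} follows this plan over $\Z$.

Our giant steps use a high-order residue in the sense of Storjohann
\cite{Storjohann05}, as is done in \cite{PSV24} for polynomial Sylvester
matrices. Lemma \ref{lem:block} is a rectangular version, with precomputation, of
the structured product of Bostan, Jeannerod, Mouilleron and Schost
\cite{BJS08,BJMS17}. Lattice reduction was used by Bright and Storjohann
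\cite{BS11} to reconstruct a rational vector, where it saves a constant factor in
the precision.

In section \ref{sec:rest} we use the preconditioners of Kaltofen and Saunders
\cite{KS91}. Giesbrecht \cite{Giesbrecht01} showed that they reveal the
determinantal divisors, and treated small primes in a ring extension; see also
\cite{EGNS12}. The elimination itself is that of \cite{Morf80,BA80}, in a form
without generator compression as in \cite{JM10}.

The new ingredients are the size bound of Theorem \ref{thm:short}, the carry-free
giant step of Lemma \ref{lem:giant}, and the quasi-linear modular Smith form of
Theorem \ref{thm:rest}.

\section{Computing the $\Theta(n^{1/5})$ last invariant factors}\label{sec:last}
In this section $A$ is nonsingular, $U$ and $V$ are independent random blocks, and
\[
W=U^TA^{-1}V\in\Q^{k\times k}.
\]
The structure of $A$ is used only in section \ref{sec:lifting}.

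\subsection{On the size of a matrix denominator}
A common denominator of the entries of $A^{-1}V$ may have $n\tau$ bits. The next
theorem gives a matrix denominator whose entries are $k$ times shorter, up to a
constant factor. It assumes nothing about the invariant factors or the condition
number of $A$.

\begin{theorem}\label{thm:short}
With probability at least $1-e^{-k/32}$ there is a nonsingular
$C\in\Z^{k\times k}$ such that $A^{-1}VC$ is integral and
$\|C\|,\ \|A^{-1}VC\|\le3\mu^5$.
\end{theorem}

The pigeonhole principle alone provides many short columns for $C$. The
difficulty is to find $k$ independent ones. For this we first show that every
small vector satisfies a short relation with $V$.

\begin{lemma}\label{lem:reach}
With probability at least $1-e^{-k/32}$ the following holds. For every
$w\in\Z^n$ with $\|w\|\le2^{\tau+1}$ there are $a\in\Z$, $c\in\Z^k$ and
$y\in\Z^n$ such that
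\[
aw=Vc+Ay,\qquad 1\le a\le\mu^2,\qquad \|c\|,\|y\|\le2\mu^2 .
\]
\end{lemma}
\begin{proof}
Let $v_1,\dots,v_k$ be the columns of $V$ and let $\Omega=\{0,\dots,R-1\}^n$. For
$0\le j\le k$, let $\cA_j$ be the set of $v\in\Omega$ which satisfy an integer
relation
\[
av=c_1v_1+\dots+c_jv_j+Ay,\qquad 1\le a\le\mu,\quad |c_i|\le\mu,\quad\|y\|\le\mu .
\]
These sets increase with $j$. Let $I$ be the set of indices $j$ with
$v_j\notin\cA_{j-1}$.

We claim that $|I|\le k/8$, whatever $V$ is. Consider the map
$(c,y)\mapsto\sum_{i\in I}c_iv_i+Ay$ on $\{0,\dots,\mu-1\}^{|I|+n}$. A collision
would give a nonzero $(c,y)$ with image $0$ and entries less than $\mu$ in
absolute value. As $A$ is nonsingular, $c\neq0$. The largest $j$ with $c_j\ne0$
would then satisfy $v_j\in\cA_{j-1}$, which is false. So the map is injective.
Each coordinate of its image takes at most $2\mu(kR+2^\tau)\le2^{5\tau}\mu$
values. Hence $\mu^{|I|}\le2^{5n\tau}\le2^{5k^5\tau}$, and the claim follows.

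Call step $j$ a success if $j\in I$ or $|\cA_{j-1}|\ge\frac34|\Omega|$. Given
$v_1,\dots,v_{j-1}$, this has probability at least $1/4$. If
$|\cA_k|<\frac34|\Omega|$, the successes are exactly the elements of $I$, so
there are at most $k/8$ of them. By Hoeffding's inequality,
$|\cA_k|\ge\frac34|\Omega|$ with probability at least $1-e^{-k/32}$.

Assume this, and take $w$ as in the statement. The sets $\cA_k$ and $\cA_k-w$ lie
in $\Omega\cup(\Omega-w)$, which has at most
$(1+n\|w\|/R)|\Omega|\le\frac54|\Omega|$ elements. So they meet, and $w=v'-v$
with $v,v'\in\cA_k$. From $av=Vc+Ay$ and $a'v'=Vc'+Ay'$ we get
$aa'w=V(ac'-a'c)+A(ay'-a'y)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:short}]
Assume the conclusion of Lemma \ref{lem:reach}. Since $|\det A|\le\mu^{k}$, fewer
than $k$ primes above $\mu^2$ divide $\det A$. By Bertrand's postulate there is
thus a prime $\ell\nmid\det A$ with $\mu^2<\ell\le2^k\mu^2\le\mu^3$. We perform
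one lifting step modulo $\ell$ on each column of $V$:
\[
v_j=Az_j+\ell w_j,\qquad z_j=\rem(A^{-1}v_j,\ell).
\]
The integer vector $w_j$ satisfies $\|w_j\|\le R/\ell+n\|A\|\le2^{\tau+1}$. The
lemma gives a relation $a_jw_j=Vc_j+Ay_j$, and therefore
\[
V(a_je_j-\ell c_j)=A(a_jz_j+\ell y_j).
\]
Let $C$ have the columns $a_je_j-\ell c_j$. Then $A^{-1}VC$ is integral, and both
norms are at most $3\mu^5$. Modulo $\ell$ the matrix $C$ is
$\diag(a_1,\dots,a_k)$, with $0<a_j<\ell$. So $C$ is nonsingular.
\end{proof}

The prime $\ell$ belongs to the proof only. The algorithm never computes it.

\subsection{Short Liftings}\label{sec:lifting}
Let $p\nmid\det A$ be an odd prime with $\log p=O(\log n)$, and suppose that the
matrices $E,F$ of Lemma \ref{lem:inverse} are known modulo $p$. Let $X$ be the
least power of $p$ above $R$, so that $\log X=O(\tau)$ and $X>n^3$. Put
\[
t=200k^2,\qquad q=X^{(h+4)t}.
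\]
Then $q\ge\mu^{15}$ and $\log q=O(k^4\tau)$.

\begin{theorem}\label{thm:lift}
The matrix $\rem(W,q)$ can be computed in $\sO(n^\eta\tau)$ bit operations.
\end{theorem}

Note that $\rem(A^{-1}V,q)$ still has about $n^2\tau$ bits, so it must not be
formed. We compute only one residue of the lifting in every $h+4$.

\subsubsection{The giant steps}
\begin{lemma}\label{lem:giant}
After a precomputation of $\sO(nk^4\tau)$ bit operations, the following costs
$\sO(nh^{\theta-1}\tau)$. Given $V_0\in\Z^{n\times k}$ with $\|V_0\|\le X$,
compute $V_1\in\Z^{n\times k}$ with $\|V_1\|\le X$ such that
\[
V_0=AY+X^{h+4}V_1
\]
for some integer matrix $Y$ with $\|Y\|\le2X^{h+4}$. The matrix $Y$ is not
computed.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:inverse} we obtain the first $h+6$ digits of the $X$-adic
expansions $E=\sum E_iX^i$ and $F=\sum F_jX^j$ in $\sO(nh\tau)$ bit operations.
We truncate the product $\Phi(E,F)$ {\em without propagating the carries}:
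\begin{equation}\label{eq:B}
B=\sum_{i+j<h}X^{i+j}\,\Phi(E_i,F_j)
 =\sum_{i<h}\Phi\big(X^iE_i,\ \rem(F,X^{h-i})\big).
\end{equation}
The integer matrix $B$ is congruent to $A^{-1}$ modulo $X^h$. Since
$\|\Phi(E_i,F_j)\|\le(\alpha+1)nX^2$, we have
$\|B\|\le2h(\alpha+1)nX^{h+1}\le X^{h+2}$. Hence
\[
V'=(V_0-ABV_0)/X^h
\]
is integral, and $\|V'\|\le1+2^{2\tau}X^3\le X^4$.

It is therefore enough to compute $V'$ modulo a number $2^b>2X^4$ with
$b=O(\tau)$. As $X$ is odd, this only requires $BV_0$ modulo $2^b$. We reduce
modulo $2^b$ the arguments of $\Phi$ in the last sum of \eqref{eq:B}, obtaining
the second arguments as partial sums of $\sum F_jX^j$. This takes $\sO(nh\tau)$
bit operations. It expresses $B$ modulo $2^b$ through $(\alpha+1)h$ pairs of
columns with entries of $O(\tau)$ bits. So $\alpha+1$ applications of Lemma
\ref{lem:block} give $BV_0$ modulo $2^b$ within the announced costs.

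One ordinary lifting step restores the size. Put $Y'=\rem(A^{-1}V',X^4)$ and
$V_1=(V'-AY')/X^4$, at a cost of $\sO(nk\tau)$. Then
$\|V_1\|\le1+2^\tau\le X$, and the identity holds with $Y=BV_0+X^hY'$. Both terms
of $Y$ have norm at most $X^{h+4}$.
\end{proof}

\subsubsection{The baby steps}
\begin{proof}[Proof of Theorem \ref{thm:lift}]
Starting from $V_0=V$, we apply Lemma \ref{lem:giant} $t$ times. In
$\sO(nk^{2\theta}\tau)$ bit operations this gives $V_1,\dots,V_t$ with
$V_j=AY_j+X^{h+4}V_{j+1}$. Consequently
\begin{equation}\label{eq:sum}
W\equiv\sum_{j<t}X^{(h+4)j}\,U^TY_j\pmod q .
\end{equation}
Next we compute $\bar U=\rem(A^{-T}U,X^{h+6})$, in $\sO(nkh\tau)$ bit operations.
We have
\[
U^TY_j\equiv\bar U^TV_j-X^{h+4}\,\bar U^TV_{j+1}\pmod{X^{h+6}},
\]
and $\|U^TY_j\|\le2nX^{h+5}<X^{h+6}/2$. So the products $\bar U^TV_j$ determine
the integer matrices $U^TY_j$.

To obtain all these products, cut the entries of $\bar U$ into $O(h)$ pieces of
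$\tau$ bits. There remains one product of an $O(k^3)\times n$ matrix by the
$n\times O(k^3)$ matrix $[V_0\mid\dots\mid V_t]$, with entries of $O(\tau)$ bits.
It splits into $O(k^2)$ square products of order $k^3$ and costs
$\sO(k^{2+3\omega}\tau)$. Reassembling the pieces, and evaluating \eqref{eq:sum}
by divide and conquer, costs $\sO(k^6\tau)$. As $k=O(n^{1/5})$, the total is
$\sO(n^\eta\tau)$.
\end{proof}

\subsection{Recovering the invariant factors}
Let $\Lambda_q\subset\Z^{2k}$ be the lattice of the pairs
$(c,w)\in\Z^k\times\Z^k$ with $w\equiv Wc\pmod q$. A basis is given by the
columns of
\begin{equation}\label{eq:lattice}
\begin{bmatrix}I&0\\ \rem(W,q)&qI\end{bmatrix}.
\end{equation}
We reduce it by Theorem \ref{thm:boxes}\eqref{box:lll}, and call $C$ the upper
left $k\times k$ block of the result.

\begin{lemma}\label{lem:recon}
With probability at least $1-2e^{-k/32}$, we have $\|C\|\le\mu^7$ and the columns
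of $C$ are a basis of $\{c\in\Z^k: Wc\in\Z^k\}$.
\end{lemma}
\begin{proof}
Apply Theorem \ref{thm:short} to $(A,V)$ and to $(A^T,U)$. Since $3nR\le\mu$, we
get nonsingular integer matrices $C_1,C_2$ such that $WC_1$ and $W^TC_2$ are
integral, and all four matrices have norm at most $\mu^6$.

Let $\Lambda\subset\Lambda_q$ be the lattice of integer pairs with $w=Wc$. It has
rank $k$. The columns of $C_1$ and $WC_1$ give $k$ independent vectors of
$\Lambda$, so $\lambda_k(\Lambda_q)\le\sqrt{2k}\,\mu^6$. Thus each of the first
$k$ reduced vectors $(c,w)$ has norm at most
$\gamma^{2k}\sqrt{2k}\,\mu^6\le\mu^7$. For such a vector,
\[
C_2^T(w-Wc)=C_2^Tw-(W^TC_2)^Tc
\]
is integral, is divisible by $q$, and has norm at most $2k\mu^{13}<q$. It is
therefore zero, and $w=Wc$.

The first $k$ reduced vectors thus lie in $\Lambda$ and span $\Q\Lambda$. Being
part of a basis of $\Lambda_q$, they form a basis of
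$\Lambda_q\cap\Q\Lambda=\Lambda$. We conclude by projecting on the first $k$
coordinates.
\end{proof}

For a rational matrix $M$ with $d$ columns, define the finite abelian group
\[
\Gamma(M)=\Z^d/\{c\in\Z^d: Mc\ \text{is integral}\}.
\]
Then $\Gamma(A^{-1})=\Z^n/A\Z^n$, and Lemma \ref{lem:recon} says that
$\Gamma(W)=\Z^k/C\Z^k$. Diagonalizing $M$ by unimodular transformations shows
that $\Gamma(M)\cong\Gamma(M^T)$. The next lemma is the extended bonus of
\cite{DU}, with enough spare columns to make it exact.

\begin{lemma}\label{lem:bonus}
With probability at least $1-2n\tau e^{-k/8}$, the $\kappa$ largest invariant
factors of $\Gamma(W)$ are $s_{n-\kappa+1}(A),\dots,s_n(A)$.
\end{lemma}
\begin{proof}
Let $M$ be a fixed rational matrix with $n$ columns and
$|\Gamma(M)|\le2^{n\tau}$. The group $\Gamma(MV)$ is isomorphic to the subgroup of
$\Gamma(M)$ generated by the columns of $V$. Let $\Gamma'$ be the quotient of
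$\Gamma(M)$ formed by the $\kappa$ largest summands of an invariant factor
decomposition. Suppose that the columns of $V$ generate $\Gamma'$. Then
$\Gamma(MV)$ is a subgroup of $\Gamma(M)$ and has $\Gamma'$ as a quotient, so the
three groups have the same $\kappa$ largest invariant factors.

The columns generate $\Gamma'$ as soon as they span $\Gamma'/\ell\Gamma'$ for
each of the at most $n\tau$ primes $\ell$ dividing $|\Gamma'|$. This space has
dimension at most $k/4$. As long as the previous columns do not span it, their
images lie in a hyperplane, which is defined by a linear form on $\Z^n$ that is
nonzero modulo $\ell$. The next column is a zero of this form with probability at
most $\lceil R/\ell\rceil/R\le1/2$. By Hoeffding's inequality the $k$ columns
fail to span with probability at most $e^{-k/8}$.

We use this first with $M=A^{-1}$ and the block $V$, then with $M=(A^{-1}V)^T$
and the block $U$. The second product is $W^T$.
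\end{proof}

\section{Computing the remaining invariant factors}\label{sec:rest}
The product $s_1\cdots s_{n-\kappa}$ may still have about $n\tau$ bits, too many
for Chinese remaindering. But each of its factors divides $N=s_{n-\kappa+1}$, and
$\log N\le n\tau/\kappa$.

\begin{theorem}\label{thm:rest}
Let $A$ be nonsingular and given by a generator of length $\alpha$. Let $m\le n$,
and let $N$ be a multiple of $s_m(A)$ with $2\le N\le2^{n\tau}$. Then
$s_1(A),\dots,s_m(A)$ can be computed in $\sO(n(\tau+\log N))$ bit operations,
with probability of error at most $1/n$.
\end{theorem}

We will precondition $A$ so that elimination without pivoting exhibits the
invariant factors. The pivots are then not units modulo $N$, and we must show that
$m$ successive divisions lose only $O(\log m)$ digits in base $N$. We will not try
to succeed at all the prime factors of $N$ at once.

\subsection{Preconditioning}
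Choose $r$ uniformly among the first $\lceil100\log^2n\rceil$ primes. Let $\zeta$
be a primitive $r$th root of unity and let $\RR=\Z[\zeta]$. Elements of
$\Q(\zeta)$ are given by their coordinates in the basis
$1,\zeta,\dots,\zeta^{r-2}$. As $r=O(\log^3n)$, working in this field costs only
logarithmic factors.

For a prime $\ell\mid N$, let $\RR_\ell$ be the ring of the elements whose
coordinates have denominators prime to $\ell$. Every maximal ideal of $\RR_\ell$
contains $\ell$, so the elements of $1+N\RR_\ell$ are units. We call a square
matrix $M$ {\em tame at $\ell$} if
\[
M=L\,\diag(d_1,d_2,\dots)\,L',
\]
where $L$ and $L'$ are unit lower and unit upper triangular over $\RR_\ell$, and
each {\em pivot} $d_j$ is a divisor of $N$ in $\RR_\ell$. In that case $NM^{-1}$
has entries in $\RR_\ell$.

Let $T_1,T_2$ be lower triangular $n\times n$ Toeplitz matrices over $\RR$. The
coordinates of the entries of their first columns are chosen independently and
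uniformly in $\{0,\dots,N-1\}$.

\begin{lemma}\label{lem:precond}
Fix a prime $\ell\mid N$. With probability at least $4/5$, the leading $m\times m$
block of $T_1^TAT_2$ is tame at $\ell$, and its $j$th pivot is $s_j(A)$ times a
unit of $\RR_\ell$ for every $j\le m$.
\end{lemma}
\begin{proof}
If $r\ne\ell$, then $\RR/\ell\RR$ is a product of fewer than $r$ fields with
$\ell^f$ elements, where $f$ is the order of $\ell$ modulo $r$. If
$\ell^f\le n^3$, then $r$ divides one of at most $3\log n$ integers
$\ell^i-1<n^3$. Hence, except for at most $1+9\log^2n$ values of $r$, all these
fields have more than $n^3$ elements. The exceptions have probability at most
$1/10$.

Let $\Delta_j=s_1\cdots s_j$ be the gcd of the $j\times j$ minors of $A$. By the
Cauchy-Binet formula, $\Delta_j$ divides all $j\times j$ minors of $T_1^TAT_2$.
The leading one is $\Delta_ju_j$, where
\[
u_j=\sum_{|I|=|I'|=j}\frac{\det A_{I,I'}}{\Delta_j}\,
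\det(T_1)_{I,\{1..j\}}\,\det(T_2)_{I',\{1..j\}} .
\]
By Lemma \ref{app:minors}, $u_j$ is nonzero modulo $\ell$ as a polynomial in the
entries of $T_1$ and $T_2$. The product $u_1\cdots u_m$ has degree at most $2n^2$,
and the entries are uniform in each residue field. By the Schwartz-Zippel lemma,
all the $u_j$ are units of $\RR_\ell$ except with probability $2r/n\le1/10$.

In that case the $j$th pivot is $s_ju_j/u_{j-1}$, with $u_0=1$, and it divides
$N$. The entries in column $j$ of $L$ and in row $j$ of $L'$ are $j\times j$
minors divided by $\Delta_ju_j$, so they lie in $\RR_\ell$.
\end{proof}

The preconditioned matrix $\hat A=T_1^TAT_2$ is still structured:
\begin{multline}\label{eq:gen}
\hat A-Z\hat AZ^T=T_1^TGH^TT_2+(T_1^TZ-ZT_1^T)AZ^TT_2\\
+ZT_1^TA(Z^TT_2-T_2Z^T).
\end{multline}
The commutator of a Toeplitz matrix with $Z$ or $Z^T$ vanishes outside one row and
one column. So \eqref{eq:gen} gives a generator of length $\alpha+4$ over $\RR$,
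in $\sO(n(\tau+\log N))$ bit operations.

\begin{lemma}\label{lem:stable}
Let $M$ be tame at $\ell$, and let $M'\equiv M$ modulo $N^{P+1}\RR_\ell$ with
$P\ge1$. Then $M'$ is tame at $\ell$, with the same pivots up to units, and
$NM'^{-1}\equiv NM^{-1}$ modulo $N^P\RR_\ell$.
\end{lemma}
\begin{proof}
The matrix $L^{-1}M'L'^{-1}$ is congruent to $\diag(d_1,d_2,\dots)$ modulo $N^2$.
As $d_1$ divides $N$, its first entry lies in $d_1(1+N\RR_\ell)$, and the
multipliers of the first elimination step lie in $N\RR_\ell$. The Schur complement
is congruent to $\diag(d_2,\dots)$ modulo $N^2$, and the first assertion follows
by induction. The second follows from
$NM'^{-1}-NM^{-1}=(NM'^{-1})\,\frac{M-M'}{N}\,(NM^{-1})$.
\end{proof}

\subsection{Elimination with non-invertible pivots}
Let $J=(I-Z)^{-1}$ be the lower triangular matrix of ones, of any order. In this
subsection $G$ and $H$ denote arbitrary matrices over $\Q(\zeta)$ with $\alpha+4$
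columns. Define $M=[G,H]$ and $M^*=[G,H]^*$ by
\begin{equation}\label{eq:sylv}
JM+MJ^T-M=GH^T,\qquad J^TM^*+M^*J-M^*=GH^T .
\end{equation}
The left hand sides equal $J(M-ZMZ^T)J^T$ and $J^T(M^*-Z^TM^*Z)J$. Hence both
brackets are well defined and bilinear, with integer coefficients. They are sums
of $\alpha+4$ products of two triangular Toeplitz matrices. So they, their blocks
and their transposes are applied to a vector by $O(1)$ polynomial multiplications.

Multiplying the first equation by $M^{-1}$ on both sides gives
\begin{equation}\label{eq:invgen}
M^{-1}=[M^{-1}G,\ M^{-T}H]^* .
\end{equation}
Split $M$ into blocks $M_{11},M_{12},M_{21},M_{22}$, and split $G,H$ accordingly.
As $J$ is lower triangular, $M_{11}=[G_1,H_1]$. Let
$S=M_{22}-M_{21}M_{11}^{-1}M_{12}$. Multiply the first equation of
\eqref{eq:sylv} on the left by $\Pi=(-M_{21}M_{11}^{-1}\ \ I)$, and on the right
by $\Pi'=(-M_{12}^TM_{11}^{-T}\ \ I)^T$. Since $\Pi M=(0\ \ S)$ and
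$M\Pi'=(0\ \ S^T)^T$, we find that $S=[G_S,H_S]$, where
\begin{equation}\label{eq:schur}
G_S=G_2-M_{21}M_{11}^{-1}G_1,\qquad H_S=H_2-M_{12}^TM_{11}^{-T}H_1 .
\end{equation}

We also need a rounding which works at each prime separately. For a fraction $a/d$
in lowest terms, let $Q$ be the largest divisor of $N^P$ prime to $d$, and put
$\rd_P(a/d)=\rem(a/d,Q)$. We have $Q=N^P/\gcd(N^P,d^e)$ for
$e=\lceil P\log N\rceil$, so modular powering gives $Q$ in quasi-linear time. We
apply $\rd_P$ coordinatewise to $\Q(\zeta)$. The result always lies in $\RR$, with
coordinates below $N^P$. For every prime $\ell\mid N$,
\[
z\in\RR_\ell\quad\Longrightarrow\quad\rd_P(z)\equiv z\pmod{N^P\RR_\ell}.
\]
Thus a failure at one prime factor of $N$ has no effect at the others.

\begin{algorithm}\caption{Pivots$(G,H,P)$}\label{alg:pivots}
\begin{algorithmic}[1]
\REQUIRE $G,H\in\RR^{m\times(\alpha+4)}$ and $P\ge1$. We write $M=[G,H]$.
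\ENSURE Prints $m$ elements of $\RR$ and returns two matrices over $\RR$.
\smallskip
\IF{$m=1$}
\STATE Print $M$; return $\rd_P(NG/M)$ and $\rd_P(NH/M)$, or zeros if $M=0$;
\ENDIF
\STATE Split $M,G,H$ after $\lceil m/2\rceil$ rows;
\STATE $(\tilde G_1,\tilde H_1)=\text{Pivots}(G_1,H_1,P+3)$;
\STATE $G_3=\rd_{P+2}(G_2-M_{21}\tilde G_1/N)$;\quad
       $H_3=\rd_{P+2}(H_2-M_{12}^T\tilde H_1/N)$;
\STATE $(\tilde G_3,\tilde H_3)=\text{Pivots}(G_3,H_3,P+3)$;
\STATE With $K=[\tilde G_1,\tilde H_1]^*/N^2$, return\\
$\rd_P\begin{pmatrix}\tilde G_1-KM_{12}\tilde G_3\\ \tilde G_3\end{pmatrix}$ and
$\rd_P\begin{pmatrix}\tilde H_1-K^TM_{21}^T\tilde H_3\\ \tilde H_3\end{pmatrix}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:pivots}
\begin{enumerate}[(i)]
\item Suppose that $M=[G,H]$ is tame at $\ell$. Then Algorithm \ref{alg:pivots}
prints the pivots of $M$ up to units of $\RR_\ell$, and returns $NM^{-1}G$ and
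$NM^{-T}H$ modulo $N^P\RR_\ell$.
\item If $P=1$ and the coordinates of $G,H$ lie in $[0,N^2)$, the algorithm uses
$\sO(m\log N)$ bit operations, whether $M$ is tame or not.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove (i) by induction on $m$, for all $P$. Congruences are taken in
$\RR_\ell$. The case $m=1$ is clear.

For $m>1$, the factorization of $M$ shows that $M_{11}$ and $S$ are tame, and that
their pivots together are those of $M$. It also shows that
$M_{21}M_{11}^{-1}=L_{21}L_{11}^{-1}$ and
$M_{11}^{-1}M_{12}=(L'_{11})^{-1}L'_{12}$. So $G_S$ and $H_S$ have entries in
$\RR_\ell$.

By induction, the first call prints the pivots of $M_{11}$ up to units, and
\[
\tilde G_1\equiv NM_{11}^{-1}G_1,\qquad \tilde H_1\equiv NM_{11}^{-T}H_1
\pmod{N^{P+3}}.
\]
By \eqref{eq:schur}, $G_3\equiv G_S$ and $H_3\equiv H_S$ modulo $N^{P+2}$. Hence
$[G_3,H_3]\equiv S$ modulo $N^{P+2}$. By Lemma \ref{lem:stable} and induction, the
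second call prints the pivots of $S$ up to units, and
\[
\tilde G_3\equiv NS^{-1}G_S,\qquad \tilde H_3\equiv NS^{-T}H_S\pmod{N^{P+1}}.
\]
By \eqref{eq:invgen}, the entries of $K-M_{11}^{-1}$ lie in $N^{P+1}\RR_\ell$,
while those of $M_{11}^{-1}$ lie in $N^{-1}\RR_\ell$. So the first matrix returned
is congruent modulo $N^P$ to
\[
N\begin{pmatrix}M_{11}^{-1}G_1-M_{11}^{-1}M_{12}S^{-1}G_S\\ S^{-1}G_S\end{pmatrix}
=NM^{-1}G .
\]
The same computation for $M^T$ treats the second one.

For (ii), the precision grows by $3$ from a call to its two subcalls, so it stays
$O(\log n)$. Every call therefore handles numbers of $\sO(\log N)$ bits. Apart
from its subcalls, a call of order $m'$ performs $O(1)$ polynomial multiplications
of degree $O(m')$ and $O(m')$ roundings, and one inversion in $\Q(\zeta)$ if
$m'=1$. The orders add up to at most $m$ on each of the $O(\log n)$ levels.
\end{proof}

\subsection{Removing the unlucky primes}
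\begin{proof}[Proof of Theorem \ref{thm:rest}]
One trial goes as follows. Choose $r,T_1,T_2$ and compute the generator
\eqref{eq:gen}. Keep the first $m$ rows of its two matrices and multiply them by
$J$. The bracket of the resulting pair is the leading $m\times m$ block of
$\hat A$. Reduce the pair modulo $N^2$ and run Algorithm \ref{alg:pivots} with
$P=1$. Let $\sigma_j$ be the gcd of $N$ and of the coordinates of the $j$th
element printed.

Fix a prime $\ell\mid N$. By Lemmas \ref{lem:precond}, \ref{lem:stable} and
\ref{lem:pivots}, with probability at least $4/5$ the $j$th element is $s_j$ times
a unit of $\RR_\ell$ for all $j$. A unit has a coordinate which is not divisible
by $\ell$. So $\ell$ then has the same exponent in $\sigma_j$ as in $s_j$.

We make an odd number $\rho=O(\log n)$ of independent trials, with
$\rho\ge6\ln(n^2\tau)$. The number $N$ has at most $n\tau$ prime factors. Except
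with probability $n\tau e^{-0.18\rho}\le1/n$, each of them is treated correctly in
more than half of the trials. Its exponent in $s_j$ is then the median of its
exponents in the $\rho$ values of $\sigma_j$.

These medians are found without factoring. Apply to the $\rho$ values a sorting
network with $O(\rho^2)$ comparators, where a comparator replaces $(a,b)$ by
$(\gcd(a,b),\operatorname{lcm}(a,b))$. This sorts the exponents of all primes
simultaneously, and the middle output is $s_j$. The $m$ networks cost
$\sO(m\log N)$ bit operations.
\end{proof}

\section{Determinant Algorithm}\label{sec:algorithm}
We can now assemble sections \ref{sec:last} and \ref{sec:rest}. In outline:
\begin{enumerate}
\item Work modulo one random prime, to detect singularity and to start the
lifting.
\item Lift a random $k\times k$ projection of $A^{-1}$ to $O(n\tau/k)$ bits.
\item Find its matrix denominator by lattice reduction, and read off the big
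invariant factors.
\item Compute the other factors modulo powers of the smallest big one.
\end{enumerate}
The details are in Algorithm \ref{alg:det}. Random primes and random residues are
drawn by rejection with $O(\log^2n)$ attempts each, and the algorithm fails if
these do not suffice.

\begin{algorithm}\caption{Short Lifting Determinant Algorithm}\label{alg:det}
\begin{algorithmic}[1]
\REQUIRE A generator of length $\alpha$ of $A\in\Z^{n\times n}$, and $\tau$,
satisfying \eqref{eq:standing}.
\ENSURE $\det A$, and the Smith form of $A$ if $\det A\ne0$, correct with
probability at least $3/4$.
\smallskip
\STATE Set $k,\kappa,h,R,\mu$ as in \eqref{eq:param};
\STATE Choose a random prime $p$ between $(n\tau)^3$ and $2(n\tau)^3$;
\STATE\label{st:modp} Compute $\det A$ modulo $p$; if it is zero, return $0$;
\STATE\label{st:EF} Compute $E,F$ modulo $p$; \hfill // Lemma \ref{lem:inverse}
\STATE\label{st:lift} Choose random blocks $U,V$ and compute
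$\rem(U^TA^{-1}V,q)$; \hfill // Theorem \ref{thm:lift}
\STATE\label{st:lll} Reduce the basis \eqref{eq:lattice} and extract $C$; fail if
$\|C\|>\mu^7$;
\STATE\label{st:smith} Compute the Smith form of $C$, and call its last $\kappa$
entries $s_{n-\kappa+1},\dots,s_n$;
\STATE $N=s_{n-\kappa+1}$; fail if $s_n=0$ or $N^\kappa>2^{n\tau}$;
\STATE\label{st:rest} Compute $s_1,\dots,s_{n-\kappa}$, which are all $1$ if
$N=1$; \hfill // Theorem \ref{thm:rest}
\STATE Return $s_1,\dots,s_n$ and $\pm s_1\cdots s_n$, with the sign that agrees
with line \ref{st:modp}; fail if neither sign does.
\end{algorithmic}
\end{algorithm}

\subsection{Choice of the block size}
The size $k$ of the blocks separates the big invariant factors from the small
ones. Both the precision of the lifting and the modulus $N$ have about $n\tau/k$
bits, and each bit costs at least $n$ operations. On the other side, the lattice
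has dimension $2k$, and its reduction costs about $k^5\cdot n\tau/k$. The two
costs meet at $k=n^{1/5}$.

The lifting then has $O(k^4)$ digits, which we split into $O(k^2)$ giant steps of
length about $k^2$. The blocks that occur in Lemma \ref{lem:block} have shapes
$k^2\times k^2$ and $k^2\times k$, and this is the origin of $\theta$.

\subsection{Correctness and complexity}
\begin{theorem}\label{thm:correct}
Under assumption \eqref{eq:standing}, Algorithm \ref{alg:det} is correct with
probability at least $3/4$.
\end{theorem}
\begin{proof}
The rejection sampling and the algorithm of Theorem
\ref{thm:boxes}\eqref{box:field} fail with probability $O(1/n)$. Apart from that,
a singular $A$ gives the answer $0$.

Let $A$ be nonsingular. At most $n\tau$ primes divide $\det A$, so $p$ is one of
them with probability $O(1/n)$. Suppose it is not. By Lemmas \ref{lem:recon} and
\ref{lem:bonus}, line \ref{st:smith} finds the last $\kappa$ invariant factors of
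$A$, except with probability $2e^{-k/32}+2n\tau e^{-k/8}$. Then $N^\kappa$ divides
$\det A$, so the tests are passed, and $N$ is a multiple of $s_{n-\kappa}$. Line
\ref{st:rest} errs with probability at most $1/n$. The sign is determined because
$p$ is odd and does not divide $\det A$. By \eqref{eq:standing}, the sum of these
probabilities is $O(1/n)$, hence at most $1/4$.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $\alpha\ge1$ and $\delta>0$, and let
$\eta=\max\{1+2\theta/5,\,(2+3\omega)/5\}$. Let a nonzero $A\in\Z^{n\times n}$ be
given by $G,H\in\Z^{n\times\alpha}$ with $A-ZAZ^T=GH^T$, together with an integer
$\tau\ge1$ such that $n\|A\|,\|G\|,\|H\|\le2^\tau$. For $0<\epsilon\le1/2$, the
determinant of $A$, and its Smith form if $A$ is nonsingular, can be computed with
probability of error at most $\epsilon$ in
\[
O\big(n^{\eta+\delta}\,\tau^{1+\delta}\log(1/\epsilon)\big)
\]
bit operations. With the bounds of {\rm\cite{OpenAI26,Uznanski26}}, $\eta$ can be
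replaced by $9/5$.
\end{theorem}
\begin{proof}
Suppose first that \eqref{eq:standing} does not hold. We treat $A$ as a dense
matrix, using Chinese remaindering and Theorem \ref{thm:boxes}\eqref{box:smith},
in $\sO(n^4\tau)$ bit operations. This is within the bound, because either $n$ is
bounded or $n^3<\tau^{\delta/2}$.

Otherwise we run Algorithm \ref{alg:det}. Whatever the random choices, its costs
are as follows.
\begin{itemize}
\item Lines \ref{st:modp} and \ref{st:EF} cost $\sO(n\tau)$.
\item Line \ref{st:lift} costs $\sO(n^\eta\tau)$, by Theorem \ref{thm:lift}.
\item Line \ref{st:lll} reduces a basis of dimension $2k$ with entries of
$O(k^4\tau)$ bits. It costs
$O(k^{9+5\delta}\tau^{1+\delta})=O(n^{9/5+\delta}\tau^{1+\delta})$.
\item Line \ref{st:smith} costs $\sO(k^8\tau)$.
\item Since $\log N\le n\tau/\kappa$, line \ref{st:rest} and the final product
cost $\sO(n^2\tau/k)=\sO(n^{9/5}\tau)$.
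\end{itemize}
As $\eta\ge9/5$, one run costs $O(n^{\eta+\delta}\tau^{1+\delta})$. We return the
most frequent answer of $O(\log(1/\epsilon))$ runs, and Theorem \ref{thm:correct}
gives the error bound. For the last assertion, take $\omega=7/3$ and
$\theta=2+\delta$, and apply the result with $\delta/2$ in place of $\delta$.
\end{proof}

\begin{remark}
For Toeplitz and Hankel matrices the theorem applies with
$\tau=O(\log(n\|A\|))$. The same holds for a matrix made of a bounded number of
rectangular Toeplitz blocks, since $A-ZAZ^T$ then vanishes outside a bounded
number of rows and columns. This covers any one coefficient of any subresultant
and, after a permutation, block Toeplitz matrices with blocks of bounded size.

Bordering $A$ by one row and one column lengthens a generator by at most $2$. So
for nonsingular $A$ and integer vectors $u,b$ with entries of $O(\tau)$ bits, the
rational number $u^TA^{-1}b$ is a quotient of two determinants to which the
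theorem applies. In particular, any one coordinate of the solution of a Toeplitz
system is found exactly in subquadratic time.
\end{remark}

\section{Conclusions}
We have shown that the determinant of every integer Toeplitz or Hankel matrix, and
the Smith form of every nonsingular one, can be computed by a Monte Carlo
algorithm in $O(n^{9/5+\delta}\tau^{1+\delta})$ bit operations. For fixed entry
size this is less than the length of a typical solution vector. The invariant
factor method thus does not need to complete any system solving.

The result is asymptotic. It depends on fast matrix multiplication, its constants
are large, and we have not implemented it. The exponent is limited by the lattice
reduction, and a faster reduction would allow larger blocks. The structured
projections of \cite{Villard18,KPSV21} are cheaper than our random blocks, but
Lemma \ref{lem:reach} does not apply to them.

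We leave open whether the answer can be certified in subquadratic time, whether
the Smith form of a singular matrix can be found at the same cost, and whether the
exponent can be brought down to $1$.

\appendix
\section{Properties of triangular Toeplitz matrices}
This appendix contains the two technical proofs postponed above. The first adapts
\cite{BJS08,BJMS17}, and the second follows \cite{KS91,Giesbrecht01}.

\begin{proof}[Proof of Lemma \ref{lem:block}]
By \eqref{eq:phi} it suffices to compute
$\sum_{j\le h}g_j\cdot(\bar f_jv\bmod x^n)$ for each column $v$ of $V$. Let
$n'\ge n$ be the next power of two. Replacing $\bar f_j$ by $x^{n'-n}\bar f_j$ and
$n$ by $n'$ multiplies the result by $x^{n'-n}$. So we may assume that $n$ is a
power of two.

Let $f$ and $v$ have degree less than $n$. For a divisor $d$ of $n$ put $m=n/d$,
and write $f=\sum_{i<m}f_{d,i}x^{id}$ and $v=\sum_{i<m}v_{d,i}x^{id}$, with pieces
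of degree less than $d$. Let
\[
\Sigma_d=\sum_{i+i'\le m-2}f_{d,i}\,v_{d,i'}\,x^{(i+i')d}.
\]
A pair $(i,i')$ contributes to $\Sigma_{2d}$ when
$\lfloor i/2\rfloor+\lfloor i'/2\rfloor\le m/2-2$, and then it also contributes to
$\Sigma_d$. The other pairs of $\Sigma_d$ are those with $i,i'$ even and
$i+i'=m-2$. As $\Sigma_n=0$ and $\Sigma_1=fv\bmod x^{n-1}$, we obtain
\[
fv\bmod x^n=x^{n-1}\sum_{i<n}f_{1,i}\,v_{1,n-1-i}
+\sum_{d\mid n,\ d<n}x^{n-2d}\sum_{i\ \mathrm{even}}f_{d,i}\,v_{d,\,n/d-2-i}.
\]
Each of these $1+\log n$ terms is a fixed power of $x$ times the product of a row
of pieces of $f$ by a column of pieces of $v$.

Now cut the $g_j$ into pieces as well. Up to $O(nk)$ additions of coefficients,
each term amounts to a product $\mathbf{E}\mathbf{F}\mathbf{V}$ of polynomial
matrices of degree less than $d$, with shapes $m\times h$, $h\times m$ and
$m\times k$. Only $\mathbf V$ depends on $V$. Kronecker substitution turns the
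entries into integers of $O(d\tau)$ bits.

If $m\ge h$, we compute $\mathbf E(\mathbf F\mathbf V)$. This is $O(m/h)$ products
of an $h\times h$ by an $h\times k$ matrix, where $k=\sqrt h$. The cost is
$\sO((m/h)h^\theta d\tau)=\sO(nh^{\theta-1}\tau)$.

If $m<h$, we precompute the $m\times m$ matrix $\mathbf E\mathbf F$. This costs
$\sO((h/m)m^\omega d\tau)$, which is within $\sO(nh^{\omega-1}\tau)$. Its product
by $\mathbf V$ splits into $O(k/\sqrt m)$ products by matrices with
$\lceil\sqrt m\rceil$ columns. The cost is $\sO(nk\,m^{\theta-3/2}\tau)$, which is
within $\sO(nh^{\theta-1}\tau)$.
\end{proof}

\begin{lemma}\label{app:minors}
Let $T=(z_{a-b})_{1\le a,b\le n}$, where $z_0,\dots,z_{n-1}$ are indeterminates and
$z_i=0$ for $i<0$. For each $j$, the minors $\det T_{I,\{1..j\}}$ with $|I|=j$ are
linearly independent over every field. So are the products of two such minors
taken in disjoint sets of indeterminates.
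\end{lemma}
\begin{proof}
Give $z_i$ the weight $i^2$, and let $I=\{i_1<\dots<i_j\}$. A nonzero term of the
minor has weight $\sum_a(i_a-\pi(a))^2$ for a permutation $\pi$. By the
rearrangement inequality this is smallest for the identity, and only for it. So
the unique lightest monomial is $\prod_az_{i_a-a}$, with coefficient $1$. It
determines $I$, because $i_a-a$ is nondecreasing in $a$.

In a nontrivial linear combination of minors, choose among those that occur one
whose lightest monomial has least weight. This monomial appears in none of the
others, so the combination is not zero. The products form the tensor product of
two independent families, and are independent too.
\end{proof}

\end{document}
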